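# Market Making with Per-Security Volume: Five Desiderata and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

Five properties are commonly asked of an automated market maker: bounded loss, no arbitrage, information incorporation, increasing liquidity, and shrinking spread. Abernethy, Frongillo, Li, and Vaughan [2014] proved them incompatible in nontrivial finite markets with two or more securities, when the last two are required of every security as the *total* volume grows. We show that the conflict disappears when they are required of each security as its *own* volume grows. For any outcome space and any family of securities with bounded payoffs, including the family of all bounded bets, we construct a *martingale market* with all five properties in this sense. After volume $V$ in a security, every order for it of size at most $V^{1/3}/23$ has a total bid-ask spread of at most one dollar. The constant does not depend on the outcome space, the other securities, or their logical relations. No bounded-loss market maker can guarantee the same for orders of size $2V^{1/3}$, even with a single security. We do not know how to compute the martingale market efficiently, so we also give two explicit markets with the five properties. One loses a factor $(1+\ln n)^{1/6}$ on $n$ outcomes. The other has a slower rate, but is priced by convex programs over any compact finite-dimensional price space.

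Additional Key Words and Phrases: Prediction markets; adaptive liquidity; martingales

## 1. INTRODUCTION

A *prediction market* lets traders bet on a future event, and its prices are read as forecasts. When there are many possible bets, two traders rarely want opposite sides of the same one at the same time. An *automated market maker* solves this problem by quoting a price for every order [Hanson 2003].

The standard design sets prices with a convex cost function [Chen and Pennock 2007; Abernethy et al. 2013]. It can bound the operator's loss, it prevents arbitrage among logically related securities, and it *incorporates information*, meaning that buying a security never lowers its price. It also forces two decisions before any trade takes place:

— The operator must choose how deep the market will be, without knowing how much interest it will attract.

— The operator must divide a finite subsidy among the securities, without knowing which ones traders will want.

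Earlier work addressed the first problem by charging a bid-ask spread and spending the proceeds on depth. Each resulting design gave something up. The markets of Othman and Sandholm [2012] do not incorporate information, and those of Li and Vaughan [2013] do not have a vanishing spread. Abernethy et al. [2014] unified these designs as *volume-parameterized markets* (VPMs), introduced the perspective market for complex securities, and proved that some sacrifice is necessary. See Table I.

| Market | WCL | ARB | II | L | SS | Securities |
|---|---|---|---|---|---|---|
| Cost-function | ✔ | ✔ | ✔ | ✘ | ✔ | finitely many |
| Profit-charging | ✔ | ✔ | ✘ | ✔ | ✔ | one per outcome |
| Buy-only | ✔ | ✔ | ✔ | ✔ | ✘ | one per outcome |
| Perspective | ✔ | ✔ | ✘ | ✔ | ✔ | finitely many |
| Martingale (this paper) | ✔ | ✔ | ✔ | ✔ | ✔ | all bounded bets |

Table I: Bounded worst-case loss (WCL), no arbitrage (ARB), information incorporation (II), increasing liquidity (L), and shrinking spread (SS). The first four rows follow Abernethy et al. [2014] and measure L and SS in total volume. The last row measures them in per-security volume, which is a weaker requirement.

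Their impossibility proof buys a huge quantity of one bundle, which obliges the market maker to deepen every bundle, and then exploits a different one. An exchange makes no such promise, since heavy trading in one stock need not improve the quotes on another. We therefore ask only that a security become liquid when people trade it. Our answer has two parts.

First, under this requirement the five properties are compatible in *every* market with bounded payoffs (Theorem 4.2). The definitions of WCL, ARB, and II are unchanged. There is no bound on the number of securities, so traders may invent new bets while the market runs, and each bet pays for its own liquidity. As a special case we settle the single-security question left open by Abernethy et al. [2014].

Second, we determine how fast liquidity can grow. Consider the largest order whose ask and bid differ by at most one dollar in total. Our market guarantees size $V^{1/3}/23$ in every security simultaneously, where $V$ is that security's volume. A market maker with one security, constrained only by bounded loss, cannot guarantee $2V^{1/3}$ (Theorem 2.2). By this measure, incorporating information and keeping infinitely many related prices free of arbitrage cost only a constant factor.

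Several other works are related. Dudík et al. [2012, 2021] give different submarkets different liquidity parameters, fixed in advance. Bhaskara et al. [2023] let outside providers add liquidity at their own risk. Frongillo and Waggoner [2018] fund successively larger markets from fees, Nueve and Waggoner [2025] adapt VPMs to a quadratic payment rule, and Nueve et al. [2026] learn a mixture of finitely many cost functions. None of these designs is shown to have all five properties. The exponent $1/3$ also governs spreads in the invariance hypotheses of Kyle and Obizhaeva [2016], though their volume is a rate and we claim no formal connection.

*Tools from convex analysis and probability.* We write $a_+=\max(a,0)$. The *gap* of a concave function $H$, at points $z\pm d$ of its domain, is
$$\Gamma_H(z,d)=H(z)-\tfrac12H(z+d)-\tfrac12H(z-d)\ge0 .$$
All martingales have finitely many steps, live on finite probability spaces, and start from a trivial $\sigma$-field. Suppose a real martingale with increments $x_j$ stays in an interval of length one. Its increments are orthogonal and its conditional variance is at most $1/4$, so for every stopping time $\tau$,
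$$\mathbb E\Big[\sum_{j>\tau}x_j^2\,\Big|\,\mathcal F_\tau\Big]\le\tfrac14. \tag{1}$$

## 2. A GENERAL MODEL AND ITS LIMITS

### 2.1. The model

Let $\Omega$ be any nonempty set of outcomes. We identify a *bundle* with its payoff function, and let $\mathcal R$ be any vector space of bounded functions on $\Omega$. The *size* of a bundle is $|r|=\sup r-\inf r$.

A *belief* $z$ is a finitely supported distribution on $\Omega$, and $r\cdot z$ is the expected payoff of $r$. We identify beliefs that agree on $\mathcal R$. They form a convex set $\Pi$, whose differences span a vector space $\mathcal D$. If $\mathcal R$ is spanned by $k$ securities with payoff function $\phi:\Omega\to\mathbb R^k$, then $\Pi$ is the usual price space $\mathrm{ConvHull}(\phi(\Omega))$.

A *history* $s=(r_1,\dots,r_T)$ is a finite sequence of bundles. Its sum is $\Sigma(s)$, its *total size* is $\sum_t|r_t|$, and $\oplus$ denotes concatenation. A *market* specifies the cost $N(r;s)$ of buying $r$ after $s$. For a sequence $s'$, the cost $N(s';s)$ is the sum of the costs of its bundles bought in order. The *spread* of $r$ is $N(r;s)+N(-r;s)$.

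*Definition 2.1 (Per-security volume).* For a history $s$, define a seminorm on $\mathcal D$ and its dual by
$$\|d\|_s=\Big(\sum_{t:\,|r_t|>0}\frac{|r_t\cdot d|^3}{|r_t|^2}\Big)^{1/3},\qquad \rho(r;s)=\sup\{r\cdot d:\|d\|_s\le1\}.$$
The *volume in* a bundle $r$ with $|r|>0$ is $V(r;s)=\big(|r|/\rho(r;s)\big)^3$, which is zero if $\rho(r;s)=\infty$.

If past purchases and sales of multiples of $r$ have total size $v$, then $\|d\|_s^3\ge v\,|r\cdot d|^3/|r|^3$. Hence $V(r;s)\ge v$, with equality when nothing else was traded. A reader may simply think of $V(r;s)$ as $v$. The definition is more generous, because $\rho$ is subadditive in $r$ and so a combination of heavily traded bundles also has high volume. Volume is unchanged by rescaling $r$ or cutting a trade into equal parts, and it never decreases as $s$ is extended.

The desiderata are those of Abernethy et al. [2014], except that the last two use the volume in $r$.

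(1) **Bounded worst-case loss (WCL).** $\sup_{s,\omega}\,[\Sigma(s)(\omega)-N(s;\emptyset)]<\infty$.

(2) **No arbitrage (ARB).** For all $s,s'$ there is an $\omega$ with $\Sigma(s')(\omega)\le N(s';s)$.

(3) **Information incorporation (II).** For all $s,r$, we have $N(r;s\oplus r)\ge N(r;s)$.

(4) **Increasing liquidity (L).** For all $r,r'$ with $|r|>0$, we have $N(r;s)-N(r;s\oplus r')\to0$ as $V(r;s)\to\infty$.

(5) **Shrinking spread (SS).** For all $r$ with $|r|>0$, we have $N(r;s)+N(-r;s)\to0$ as $V(r;s)\to\infty$.

Both limits are uniform over histories. In all of our markets, a bundle of size zero costs exactly its constant payoff.

### 2.2. Two impossibility results

We first bound the growth of liquidity in any market. The proof uses an informed trader in the style of Glosten and Milgrom [1985]. It is an adaptive version of Schwarz's bound relating spread to loss, as reported by Chen and Pennock [2007].

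THEOREM 2.2. *Suppose a market satisfies WCL, and let $|u|=1$. There are histories consisting of multiples of $u$, with arbitrarily large volume $V$, after which the bundle $2V^{1/3}u$ has spread greater than $1$.*

PROOF. Suppose this spread is at most $1$ after every such history with $V\ge V_0$, where $V_0>0$. Buy $V_0u$. Then, for $j=0,1,\dots$, trade $\pm\lambda_ju$ with independent fair signs, where $\lambda_j=2V_j^{1/3}$ and $V_{j+1}=V_j+\lambda_j$. Each of these trades has conditional expected cost at most $1/2$. Since $V_{j+1}^{2/3}-V_j^{2/3}\to4/3$, we have $\lambda_j^2\sim16j/3$.

Choose outcomes with $\delta:=u(\omega_1)-u(\omega_0)\ge0.9$, and positive integers $M,m,n$. After the first $M$ random trades, let $S$ be the running sum of the subsequent signs. Stop when $|S|=m$ or after $n$ further trades. Let the outcome be $\omega_1$ with probability $(1+S/m)/2$, and $\omega_0$ otherwise.

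The first $M$ random trades have expected payoff zero. Each later trade has conditional expected payoff $\delta\lambda_j/(2m)\ge\delta\lambda_M/(2m)$. As $n\to\infty$, the expected number of later trades tends to $m^2$. The worst-case loss is therefore at least
$$\tfrac12\big(m\delta\lambda_M-m^2-M\big)-O(1),$$
where the constant accounts for the initial purchase. With $m=\lceil\delta\lambda_M/2\rceil$ this is $\tfrac12\big(\tfrac43\delta^2-1+o(1)\big)M$, which is unbounded. □

Changing the notion of volume does not rescue the existing framework. A VPM charges $C(q+r,v+f(r))-C(q,v)$, where $q=\Sigma(s)$, $v=\sum_tf(r_t)$, and $f$ is an asymmetric norm on share vectors.

PROPOSITION 2.3. *Let $\Omega=\{0,1\}^2$, with securities $u_i(\omega)=\omega_i$. No VPM satisfies all five desiderata of Section 2.1.*

PROOF. Suppose one does. As in Claim 1 of Abernethy et al. [2014], $N(u_1;s)\le1$ for all $s$. Otherwise II keeps the cost bounded away from $1$ from above during repeated purchases, and by SS a sale of $u_1$ eventually earns more than $1$, violating ARB.

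Fix $M>0$. By SS there is an $m>0$ such that $Mu_2$ has spread at most $1$ after any history containing $t=(mu_2,-mu_2)$. Choose $m'>0$ so that $t'=(m'u_1,-m'u_1)$ adds the same amount to $v$. Then $t$ and $t'$ cost the same in every state.

Let $s_K$ consist of $K$ purchases of $u_1$. By L and SS, $N(t';s_K)\to0$, so $N(t;s_K)\le1$ for large $K$. After $s_K\oplus t$, consider the profit from buying $Mu_2$ in outcome $(1,1)$ and the profit from selling it in outcome $(1,0)$. They sum to at least $M-1$, and $s_K$ loses nothing in either outcome. The worst-case loss is thus at least $(M-1)/2-1$ for every $M$. □

### 2.3. Intuition and implications

One could run a separate market for each security, but related securities would then admit arbitrage. Once their prices are tied together, the other securities limit the fee that can be charged on any given one. At current prices, a bet may be nearly equivalent to a combination of very liquid bets, so that trading it brings in almost nothing. Prices can later move to a region where the equivalence fails, and the bet must still be liquid there.

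We therefore need depth in a security to be cheap whenever its spread is small. The next section makes this requirement precise.

## 3. THE LEVEL-SET FRAMEWORK

### 3.1. Setting

Following Abernethy et al. [2013], we describe liquidity by a concave function of beliefs, with more curvature giving a deeper market. Here the function changes with the history.

*Definition 3.1 (Liquidity function).* A *liquidity function* assigns to each history $s$ a bounded concave function $H_s:\Pi\to[0,\infty)$, which is unchanged when a bundle in $s$ is cut into equal parts. Writing $\Gamma_s=\Gamma_{H_s}$, we require for all $s$ and $r$:

— *Monotonicity:* $H_{s\oplus r}\ge H_s$.

— *Self-financing:* for every $z\in\Pi$ and $\epsilon>0$ there is an $e$ with $z\pm e\in\Pi$ such that
$$H_{s\oplus r}(z)-H_s(z)\le r\cdot e+\epsilon\qquad\text{and}\qquad\Gamma_{s\oplus r}(z,e)\le\tfrac14. \tag{2}$$

In words, if the new liquidity is expensive at $z$, then some direction of small gap raises the value of $r$ by as much. That direction will supply the spread. Since $r\cdot e\le|r|/2$, condition (2) also implies $H_{s\oplus r}-H_s\le|r|/2$.

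*Definition 3.2 (Level-set market).* Given a liquidity function, let
$$C(s)=\sup_{z\in\Pi}\,[\Sigma(s)\cdot z+H_s(z)],\qquad G_s(z)=C(s)-\Sigma(s)\cdot z-H_s(z),\qquad B_s=(G_s-1)_+ .$$
A *lot* is a bundle of size at most $1$. The *level-set market* sells a lot $r$ for
$$N(r;s)=\sup_{z\in\Pi}\,[r\cdot z-B_s(z)], \tag{3}$$
and sells larger bundles one lot at a time, as in Algorithm 1.

**ALGORITHM 1:** The level-set market

```
s ← ∅
for each arriving order r do
    m ← max(1, ⌈|r|⌉)
    repeat m times
        Charge the trader N(r/m; s), as given by (3)
        s ← s ⊕ (r/m)
end for
When ω is revealed, the holder of each order r receives r(ω)
```

The function $G_s$ is convex with infimum zero, and
$$G_s(z+d)+G_s(z-d)=2G_s(z)+2\Gamma_s(z,d). \tag{4}$$
Using $G_s$ in place of $B_s$ in (3) would give ordinary cost-function prices. Truncation flattens it on the nonempty level set $K_s=\{z:G_s(z)\le1\}$. This set creates the spread, and plays the role of the no-trade belief set of Abernethy et al. [2014].

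### 3.2. Loss, arbitrage, and information incorporation

THEOREM 3.3. *Every level-set market satisfies ARB and II, and has worst-case loss at most $(\sup H_\emptyset-1)_+$.*

The proof rests on the following lemma, which says that each trade pays for the liquidity it adds.

LEMMA 3.4. *For all histories $s,s'$ and all $z\in\Pi$,*
$$N(s';s)\ge C(s\oplus s')-C(s), \tag{5}$$
$$B_{s\oplus s'}(z)\le B_s(z)+N(s';s)-\Sigma(s')\cdot z. \tag{6}$$

PROOF. Both inequalities telescope, so assume that $s'$ is one lot $r$. Unprimed functions refer to $s$ and primed ones to $s\oplus r$. Let $\Delta=C(s\oplus r)-C(s)$. For every $y\in\Pi$,
$$G'(y)-G(y)=\Delta-r\cdot y-(H'-H)(y). \tag{7}$$

Choose $\hat z$ with $G'(\hat z)\le\epsilon$, take $e$ from (2) at $\hat z$, and put $y=\hat z+e$. Applying (7) at $\hat z$ gives
$$\Delta\le\epsilon+r\cdot\hat z+(H'-H)(\hat z)\le r\cdot y+2\epsilon .$$
By (2) and (4), $G'(y)\le2\epsilon+\frac12$. We also have $(H'-H)(y)\le\frac12$, so (7) at $y$ gives
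$$\Delta\le r\cdot y-G(y)+1+2\epsilon .$$
Together these say that $\Delta-2\epsilon\le r\cdot y-B(y)\le N(r;s)$. Letting $\epsilon\to0$ proves (5).

By (5), (7), and monotonicity, $G'(z)-1\le B(z)+N(r;s)-r\cdot z$. The right side is nonnegative by (3), which proves (6). □

PROOF OF THEOREM 3.3. If $z\in K_s$, then (6) gives
$$\Sigma(s')\cdot z\le N(s';s)\quad\text{for every }s'. \tag{8}$$
Some outcome in the support of $z$ therefore witnesses ARB. Taking $s=\emptyset$ and letting $z$ be a point mass in (6) bounds the loss by $\sup B_\emptyset\le(\sup H_\emptyset-1)_+$.

For a lot $r$, inequality (6) and $B_s\ge0$ give
$$N(r;s\oplus r)\ge\sup_z\,[2r\cdot z-B_s(z)]-N(r;s)\ge N(r;s).$$
Buying a larger bundle twice means buying $2m$ identical lots. Their costs are nondecreasing, so the last $m$ cost at least as much as the first $m$. This proves II. □

### 3.3. Useful tools

The remaining two desiderata depend on curvature, which we measure by the *width*
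$$w_s(r,c)=\sup\{2\,r\cdot d:\ z\pm d\in\Pi,\ \Gamma_s(z,d)\le c\}.$$

LEMMA 3.5. *Let $z_0\in K_s$, let $s'$ have total size $W$, and put $\Xi=N(s';s)-\Sigma(s')\cdot z_0$. Then $0\le\Xi\le W$, and every lot $r$ satisfies*
$$N(r;s\oplus s')-r\cdot z_0\le w_{s\oplus s'}\big(r,(3+\Xi)/2\big).$$

PROOF. We have $\Xi\ge0$ by (8), and $\Xi\le W$ because no lot costs more than the supremum of its payoff.

Write $G=G_{s\oplus s'}$. By (6), $G(z_0)\le1+\Xi$. A belief with $G(z)>2$ contributes less than $\sup r-1\le\inf r$ to the supremum in (3), and so less than any belief in $K_{s\oplus s'}$. Hence $N(r;s\oplus s')\le\sup\{r\cdot z:G(z)\le2\}$. For any such $z$, equation (4) bounds the gap at the midpoint of $z$ and $z_0$ by $(3+\Xi)/2$. □

LEMMA 3.6. *Suppose $w_s(r,c)\to0$ as $V(r;s)\to\infty$, for every $c>0$ and every $r$ with $|r|>0$. Then L and SS hold.*

PROOF. Fix $r,r'$, and let $s''$ be either $s$ or $s\oplus r'$. Apply Lemma 3.5 to each lot of $r$, and to each lot of $-r$, always with the same $z_0\in K_s$. Throughout, $\Xi\le|r|+|r'|$ and the volume in $r$ is at least $V(r;s)$. Thus $N(r;s'')-r\cdot z_0$ and $N(-r;s'')+r\cdot z_0$ are both at most $o(1)$. Their sum is nonnegative by (8) at $s''$, so both tend to zero. □

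## 4. A NEW MARKET MAKER

### 4.1. Definition of the martingale market

We want $\Gamma_s(z,d)$ to be large whenever $\|d\|_s$ is large. Unnecessary curvature costs money and narrows the spread, so we take the smallest concave function that meets an explicit requirement of this kind. It is the value of a problem about revealing information in stages. Building convex functions from martingales in this way goes back to Pisier [1975], and was used in online learning by Srebro et al. [2011]. The new point is that the resulting function is self-financing.

*Definition 4.1.* For a $\Pi$-valued martingale $X=(X_0,\dots,X_n)$, let
$$J_s(X)=\mathbb E\sum_{j=1}^n\big(\|X_j-X_{j-1}\|_s-3\big)_+,\qquad H_s(z)=\sup\{J_s(X):X_0=z\}.$$
The *martingale market* is the level-set market of $H$.

THEOREM 4.2. *For every outcome space $\Omega$ and every vector space $\mathcal R$ of bounded bundles, the martingale market has zero worst-case loss and satisfies ARB, II, L, and SS, the last two in per-security volume. Moreover, let $z_0\in K_s$, let $V(r;s)>0$, and put $\rho=|r|\,V(r;s)^{-1/3}$. For every sequence $s'$ of total size $W$,*
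$$\big|N(r;s\oplus s')-r\cdot z_0\big|\le\big(11+5\sqrt W\big)\rho+6\rho^2. \tag{9}$$
*In particular, $r$ has spread at most $1$ whenever $|r|\le V(r;s)^{1/3}/23$.*

Taking $W=0$, an order of size $\lambda$ in a security of volume $V$ executes at a unit price within $11V^{-1/3}+6\lambda V^{-2/3}$ of its value under $z_0$. A market with zero loss necessarily opens with quotes that offer traders no gain. Section 6 shows how a bounded subsidy provides tight opening quotes.

### 4.2. Proof of Theorem 4.2

**Concavity and Curvature**

Clearly $H_\emptyset=0$ and $H_{s\oplus r}\ge H_s\ge0$. Cutting a trade into equal parts changes neither $\|\cdot\|_s$ nor $H_s$.

Group the trades of positive size in $s$ as multiples of bundles $u_i$ of size one, with total sizes $v_i$. Then $\|d\|_s^2\le\sum_iv_i^{2/3}(u_i\cdot d)^2$. Since $(a-3)_+\le a^2/12$, inequality (1) gives
$$H_s\le\frac1{48}\sum_iv_i^{2/3}. \tag{10}$$
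So $H_s$ is bounded.

Suppose $z=\sum_i\alpha_iz_i$ is a finite convex combination. A martingale can first move to $z_i$ with probability $\alpha_i$ and then continue almost optimally. Therefore
$$H_s(z)\ge\sum_i\alpha_i\big[H_s(z_i)+(\|z_i-z\|_s-3)_+\big], \tag{11}$$
and $H_s$ is concave.

Now let $z\pm d\in\Pi$ and let $m\ge1$ be an integer. Put $b=\|d\|_s/m-3$. By (11), the sequence $H_s(z+id/m)+bi^2$ is concave on $-m\le i\le m$. Hence $\Gamma_s(z,d)\ge m\|d\|_s-3m^2$, a bound which also holds for $m=0$. Choosing the integer nearest to $\|d\|_s/6$ yields
$$\Gamma_s(z,d)\ge\frac{\|d\|_s^2}{12}-\frac34. \tag{12}$$

**Self-Financing**

Fix $s,r,z$ and $0<\epsilon\le1/5$. If $|r|=0$, take $e=0$. Otherwise let $u=r/|r|$, and abbreviate $\|\cdot\|=\|\cdot\|_{s\oplus r}$ and $J=J_{s\oplus r}$. Choose a martingale $X$ starting at $z$ with $J(X)\ge H_{s\oplus r}(z)-\epsilon$. Write
$$D_j=X_j-X_{j-1},\qquad x_j=u\cdot D_j,\qquad I_j=\mathbf 1\{\|D_j\|>3\}.$$
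Then $|x_j|\le1$, and (1) applies to the $x_j$. Any term with a factor $I_j=0$ is read as zero.

For $a\ge a_0\ge0$ with $a>0$, we have $a-a_0\le(a^3-a_0^3)/a^2$. Since $\|D_j\|^3-\|D_j\|_s^3=|r|\,|x_j|^3$,
$$H_{s\oplus r}(z)-H_s(z)\le J(X)-J_s(X)+\epsilon\le|r|\,\kappa+\epsilon,\qquad\kappa:=\mathbb E\sum_j\frac{I_j|x_j|^3}{\|D_j\|^2}. \tag{13}$$

We obtain $e$ by slightly reweighting the steps that contribute to $\kappa$. Define a real martingale $\xi$ by $\xi_0=0$ and
$$\theta_j=\frac{2I_j\,x_j|x_j|}{\|D_j\|^2}\,\mathbf 1\{|\xi_{j-1}|\le\tfrac14\},\qquad\xi_j=\xi_{j-1}+\theta_j-\mathbb E[\theta_j\mid\mathcal F_{j-1}].$$
From the definition,
$$|\theta_j|\le\tfrac29x_j^2,\qquad\theta_j^2\le\tfrac29\theta_jx_j,\qquad|\theta_j|\,\|D_j\|\le\tfrac23x_j^2. \tag{14}$$
Let $\tau$ be the first time that $|\xi_j|>1/4$, or $\infty$ if there is none. The process is constant after $\tau$ and its steps are at most $4/9$ in absolute value, so $|\xi_j|\le3/4$ throughout. Put
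$$e_j=\mathbb E\Big[\sum_{i>j}\theta_iD_i\,\Big|\,\mathcal F_j\Big],\qquad e=e_0 .$$
By (1) and (14), $\|e_j\|\le1/6$ for all $j$.

CLAIM 1. $\kappa\le u\cdot e$.

PROOF. We have $u\cdot e=\mathbb E\sum_j\theta_jx_j\ge0$, so the terms of $\kappa$ with $j\le\tau$ contribute exactly $\frac12u\cdot e$. By (1), the remaining terms contribute at most $\frac1{36}\Pr(\tau<\infty)$. Chebyshev's inequality and (14) give
$$\Pr(\tau<\infty)\le16\,\mathbb E\,\xi_n^2\le16\,\mathbb E\sum_j\theta_j^2\le\tfrac{32}9\,u\cdot e .$$
Thus $\kappa\le(\frac12+\frac8{81})\,u\cdot e\le u\cdot e$. □

CLAIM 2. $z\pm e\in\Pi$ and $\Gamma_{s\oplus r}(z,e)\le1/4$.

PROOF. Let $Q^\pm$ be the probability measures with densities $1\pm\xi_n$. Their densities on $\mathcal F_j$ are $1\pm\xi_j$. Expanding the product of the martingales $\xi$ and $X$ gives $\mathbb E[\xi_nX_n\mid\mathcal F_j]=\xi_jX_j+e_j$. Consequently
$$X_j^\pm:=\mathbb E_{Q^\pm}[X_n\mid\mathcal F_j]=X_j\pm\frac{e_j}{1\pm\xi_j}.$$
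Under $Q^\pm$, this is a $\Pi$-valued martingale starting at $z\pm e$. In particular $z\pm e\in\Pi$. Substituting the formula above gives
$$\frac12\sum_\pm(1\pm\xi_j)\big(X_j^\pm-X_{j-1}^\pm\big)=D_j-\frac{\xi_j-\xi_{j-1}}{1-\xi_{j-1}^2}\,e_{j-1}. \tag{15}$$

Choose $\mathcal F_j$-measurable linear functionals $g_j$ on $\mathcal D$ as follows. If $I_j=0$, let $g_j=0$. If $I_j=1$, use the Hahn–Banach theorem to obtain $g_j$ with $|g_j(\cdot)|\le\|\cdot\|$ and $g_j(D_j)=\|D_j\|$. In both cases $(\|d\|-3)_+\ge g_j(d)-3I_j$ for all $d$, with equality at $d=D_j$.

Apply this inequality to the increments of $X^\pm$, evaluating $J(X^\pm)$ under $Q^\pm$. By (15),
$$\frac{J(X^+)+J(X^-)}2\ge J(X)-\mathbb E\sum_j\frac{|\xi_j-\xi_{j-1}|}{1-\xi_{j-1}^2}\,\|e_{j-1}\|.$$
By (1) and (14), $\mathbb E\sum_j|\xi_j-\xi_{j-1}|\le2\,\mathbb E\sum_j|\theta_j|\le1/9$. The subtracted term is therefore at most $\frac{16}7\cdot\frac16\cdot\frac19<\frac1{20}$. Since $H_{s\oplus r}(z\pm e)\ge J(X^\pm)$, we conclude that $\Gamma_{s\oplus r}(z,e)\le\epsilon+\frac1{20}\le\frac14$. □

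Together with (13), the two claims give (2). Thus $H$ is a liquidity function, and Theorem 3.3 gives ARB, II, and zero worst-case loss.

**Increasing Liquidity (L) and Shrinking Spread (SS)**

Every extension $s''$ of $s$ satisfies $|r\cdot d|\le\rho\|d\|_{s''}$. By (12),
$$w_{s''}(r,c)\le\rho\sqrt{48c+36}. \tag{16}$$

Suppose $r$ is bought in $m$ lots after $s\oplus s'$. Let $\Xi_i$ be the quantity $\Xi$ of Lemma 3.5 for the sequence consisting of $s'$ and the first $i$ lots, and let $Y_i=\sqrt{108+24\Xi_i}$. The lemma and (16) give $\Xi_{i+1}\le\Xi_i+\rho Y_i/m$, and hence $Y_{i+1}\le Y_i+12\rho/m$. It follows that
$$N(r;s\oplus s')-r\cdot z_0=\Xi_m-\Xi_0=\frac{Y_m^2-Y_0^2}{24}\le Y_0\rho+6\rho^2 .$$
Since $\Xi_0\le W$, we have $Y_0\le11+5\sqrt W$.

The same bound holds for $-r$, and spreads are nonnegative by (8). This proves (9), from which L and SS follow. Finally, when $\rho\le1/23$ the spread is at most $22\rho+12\rho^2<1$. □

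### 4.3. A single measure of volume

COROLLARY 4.3. *Any finite set of bounded, nonconstant securities $\phi_1,\dots,\phi_k$ has a market satisfying WCL, ARB, and II, in which L and SS hold for every bundle as $\min_iV(\phi_i;s)\to\infty$.*

PROOF. If $r=\sum_ia_i\phi_i$, then $\rho(r;s)\le\sum_i|a_i|\,\rho(\phi_i;s)\to0$. Apply Theorem 4.2. □

For $k=1$ this measure is the total size of the history, which is a volume function in the sense of Abernethy et al. [2014]. Their single-security question therefore has a positive answer. For $k\ge2$, their definition also requires volume to diverge along large multiples of every nonzero share vector. Ours does not, which is why the two results are consistent.

## 5. EXPLICIT LIQUIDITY FUNCTIONS

The supremum over martingales can be replaced by a formula, at some cost in the rate. Both formulas below are weighted geometric means of nonnegative concave functions, and so are concave. Both are bounded, monotone, and unchanged by cutting trades into equal parts. Both have $H_\emptyset\le1$, which gives zero loss in Theorem 3.3. It remains to check self-financing and curvature.

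### 5.1. Finitely many outcomes

Let $|\Omega|=n$ and $\mathcal R=\mathbb R^\Omega$. Write $\Lambda=1+\ln n$, and let $\mathrm{Ent}$ be Shannon entropy in nats. Define
$$S_s(z)=1+\sum_{t:\,|r_t|>0}\frac{\mathrm{Var}_z(r_t)}{|r_t|},\qquad F(z)=\frac{1+\mathrm{Ent}(z)}{27\Lambda},\qquad H_s=S_s^{2/3}F^{1/3}.$$

PROPOSITION 5.1. *On $n$ outcomes, this level-set market has zero worst-case loss and satisfies the five desiderata of Section 2.1. It satisfies (9) with $\Lambda^{1/6}\rho$ in place of $\rho$.*

PROOF. For self-financing we may assume $|r|>0$. Put $u=r/|r|$ and $S'=S_{s\oplus r}$. Let $\theta=(F(z)/S'(z))^{1/3}\le1/3$ and $e(\omega)=\theta z(\omega)(u(\omega)-u\cdot z)$. Then $|e(\omega)|\le\theta z(\omega)$, so $z\pm e\in\Pi$. Also
$$H_{s\oplus r}(z)-H_s(z)\le\theta\,\big(S'(z)-S_s(z)\big)=r\cdot e .$$

To bound the gap, use the identities
$$\mathrm{Var}_{z\pm e}(r_t)=\mathrm{Var}_z(r_t)\pm(r_t-r_t\cdot z)^2\cdot e-(r_t\cdot e)^2,$$
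$$\mathrm{Ent}(z\pm e)=\mathrm{Ent}(z)\mp\textstyle\sum_\omega e(\omega)\ln z(\omega)-\mathrm{KL}(z\pm e\,\|\,z).$$
In each, the middle term is at most $\theta$ times the first in absolute value. Moreover $(r_t\cdot e)^2\le\theta^2\mathrm{Var}_z(r_t)$ and $\mathrm{KL}\le\chi^2\le\theta^2$. So on moving from $z$ to $z\pm e$, each of $S'$ and $F$ is multiplied by at least $1\pm\alpha-\theta^2$, for its own $\alpha$ with $|\alpha|\le\theta$.

Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $\exp(x)\ge1+x$, we obtain
$$\Gamma_{s\oplus r}(z,e)\le3\theta^2H_{s\oplus r}(z)=3F(z)\le\tfrac19 .$$

For curvature, superadditivity of the geometric mean gives $\Gamma_s\ge\Gamma_{S_s}^{2/3}\Gamma_F^{1/3}$. Here $\Gamma_{S_s}(z,d)=\sum_t(r_t\cdot d)^2/|r_t|$. By Pinsker's inequality, $27\Lambda\,\Gamma_F(z,d)\ge\|d\|_1^2/2\ge(r_t\cdot d)^2/|r_t|^2$ for each $t$. Hence $\Gamma_s(z,d)\ge\|d\|_s^2/(3\Lambda^{1/3})$. This gives (16) with $\Lambda^{1/6}\rho$ in place of $\rho$, and the last part of Section 4.2 applies unchanged. □

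### 5.2. Complex markets

In a combinatorial market there are too many outcomes to list, so we work in the price space. Suppose $\Pi\subset\mathbb R^k$ is compact, and rescale the securities so that it lies in the Euclidean unit ball. Writing bundles as share vectors, define
$$S_s(z)=1+\sum_t\max\{r_t\cdot e:z\pm e\in\Pi\},\qquad F(z)=\frac{2-\|z\|_2^2}8,\qquad H_s=\sqrt{S_sF}.$$

PROPOSITION 5.2. *For compact $\Pi\subset\mathbb R^k$, this level-set market has zero worst-case loss and satisfies the five desiderata of Section 2.1. Each fixed bundle $r$ of positive size has spread $O(V(r;s)^{-1/7})$. After $T$ trades, a lot is priced by two convex programs with $O(k(T+1))$ variables and $O(T+1)$ constraints of membership in $\Pi$.*

PROOF. Let $e^*$ maximize $r\cdot e$ subject to $z\pm e\in\Pi$. Put $\theta=\sqrt{F(z)/S_{s\oplus r}(z)}\le1/2$ and $e=\theta e^*$. Then $H_{s\oplus r}(z)-H_s(z)\le\theta\,r\cdot e^*=r\cdot e$. Concavity and nonnegativity give $H_{s\oplus r}(z\pm e)\ge(1-\theta)H_{s\oplus r}(z)$. The gap is thus at most $\theta H_{s\oplus r}(z)=F(z)\le1/4$, which proves (2).

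For curvature, let $z\pm d\in\Pi$ and $a=\sqrt{S_s(z)/F(z)}\ge2\sqrt{S_s(z)}$. The concave function $\frac12(aF+S_s/a)$ dominates $H_s$ and equals it at $z$. Also $S_s(z)\ge\sum_t|r_t\cdot d|\ge\|d\|_s^3$. Therefore
$$\Gamma_s(z,d)\ge\frac a2\,\Gamma_F(z,d)\ge\frac{\|d\|_s^{3/2}\|d\|_2^2}8\ge\frac{|r\cdot d|^{7/2}}{8\,\rho(r;s)^{3/2}\|r\|_2^2}.$$
For fixed $r$ and $c$, this gives $w_s(r,c)=O(V(r;s)^{-1/7})$. Lemmas 3.5 and 3.6 now give the rate, L, and SS.

Finally, introduce a variable $e_t$ for each inner maximum, with constraints $z\pm e_t\in\Pi$ and $r_t\cdot e_t\ge0$. Both $C(s)$ and (3) become maximizations of concave functions of $(z,e_1,\dots,e_T)$. □

## 6. OTHER CONSIDERATIONS

We close with three further features of the martingale market and one open problem.

*Subsidy.* To open with tight quotes on securities $u_1,\dots,u_k$ of size one, start from a fictitious history $s_0$ that buys and sells $v_i/2$ units of each $u_i$. ARB, II, and (9) hold from every history, so they persist, and each $u_i$ starts with volume at least $v_i$. By (5) and (10), the worst-case loss is at most $C(s_0)\le\frac1{48}\sum_iv_i^{2/3}$. All other bets remain available at no additional risk to the operator.

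*Profit from Disagreement.* Abernethy et al. [2014] suggest that a market maker should profit when traders take opposite sides. In the unsubsidized market, (5) shows that the profit in every outcome is at least $\sup H_s-|\Sigma(s)|$. Apply (12) between two outcomes at which $r$ is nearly extreme. For every $r$ of positive size, the profit is then at least
$$\tfrac1{48}V(r;s)^{2/3}-\tfrac34-|\Sigma(s)| .$$
Heavy trading with a bounded net position thus guarantees a growing profit.

*Splitting Orders.* We do not claim that Algorithm 1 always makes one large order cheaper than a sequence with the same sum. A variant does. Price every order by (3), whatever its size, but update $H$ and the volume using only $\hat r=r/\max(1,|r|)$.

In (2) we may take $\hat r\cdot e\ge0$, so that $\hat r\cdot e\le r\cdot e$. The proofs of Lemma 3.4 and Theorem 3.3 then apply to whole orders. By (6),
$$N(s';s)\ge\sup_z\,[\Sigma(s')\cdot z-B_s(z)]=N(\Sigma(s');s),$$
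which is the purchase triangle inequality of Abernethy et al. [2014]. Equations (4), (6), and (12) give $\|z-z_0\|_s^2\le84+24W+24B_{s\oplus s'}(z)$. Since $\rho\sqrt{24B}-B\le6\rho^2$, bound (9) also survives. The cost of this variant is that each order counts as at most one unit of volume.

*Computation.* We do not know whether the cube-root rate can be achieved in polynomial time, with constants polynomial in $k$, given only a linear optimization oracle for $\Pi$.
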